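\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\graft}{\textsc{Graft}}
\newcommand{\sever}{\textsc{Sever}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{\graft: A Meta-Algorithm that Reduces Data Poisoning to Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who replaces whole training examples appears far stronger than one who only alters labels. We show that, given clean unlabeled inputs, the first threat reduces to the second for gradient-based training. Our meta-algorithm, \graft, takes an $\eps$-corrupted sample and any learner that reads its data through $T$ averages that are affine in the label. Full-batch gradient descent on an arbitrary network, with squared or cross-entropy loss, is such a learner. \graft{} returns \emph{exactly} what the learner would return on a clean sample in which an $\eps$-fraction of the labels were shifted by $O(1)$ in root mean square. Apart from bounded clean labels, nothing is assumed about the distribution, the model, or its gradients. With $b$-bit averages, it needs $\tilde O(Tb/\eps^2)$ samples and $O(1/\eps^2)$ training runs.

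For randomized learners, at polynomial cost, the label noise can be made independent of the random seed. The whole trajectory of noisy gradient descent is then statistically indistinguishable from its trajectory under one fixed pattern of label noise. As a special case, we improve the $O(\sqrt\eps)$ critical-point guarantee of \sever{} to $O(\eps\sqrt{\log(1/\eps)})$ for sub-Gaussian gradients. Lower bounds show that the sample size is nearly optimal, that the number of runs is optimal among wrappers of this kind, and that the unlabeled inputs cannot be dropped under a lattice assumption.
\end{abstract}

\section{Introduction}

Training data can be corrupted in two ways. A careless annotator changes labels and leaves the inputs alone. A poisoning attacker replaces whole examples, and so also chooses where in input space to act. Gradient methods provably tolerate the first kind of corruption in a number of non-convex problems \cite{FCG20,DKTZ22,WZDD24}. Protection against the second has usually required a new algorithm and a new proof for each problem.

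Diakonikolas, Kamath, Kane, Li, Steinhardt and Stewart \cite{DKK19} proposed doing this work once for all learners. Their meta-algorithm \sever{} alternates between training and filtering. If the gradient covariance is at most $\sigma^2I$, it finds an $O(\sigma\sqrt\eps)$-approximate critical point. They closed by asking how to cope with large singular values, how to bring the error closer to $O(\eps)$, and how to exploit data known to be free of outliers.

There is also a more basic gap: a critical point need not resemble what the learner would have found. Let $x$ be a standard Gaussian in $\R^d$ and let $y$ be a bounded function of $u\cdot x$, for a unit vector $u$. On the unit sphere, $\E[y((w\cdot x)^2-1)]=\lambda(u\cdot w)^2$; suppose $\lambda$ is a positive constant. Gradient ascent from a random start finds $u$. It still does so approximately under a fixed pattern of label noise, which perturbs the quadratic form only slightly. But the initial gradient has norm $O(1/\sqrt d)$. For large $d$ the random start is already an $O(\sqrt\eps)$-approximate critical point, and a robust gradient estimator is entitled to return zero forever. This suggests the following question:
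\emph{Can every gradient-based learner be made as robust to poisoning as it already is to label noise?}

We show that it can, provided clean unlabeled inputs are available. Our algorithm, \graft, is:
\begin{itemize}
\item {\bf Faithful:} its entire final training run is a run on clean inputs with an $\eps$-fraction of noisy labels. Any guarantee that the learner has under such noise, local or global, is inherited.
\item {\bf General:} it needs no convexity and no bound on the gradient covariance, and $\eps$ may be a constant independent of the dimension and of the length of training.
\item {\bf Efficient:} it makes $O(1/\eps^2)$ calls to a deterministic learner and solves two convex programs per call.
\end{itemize}

The learner never sees a poisoned example. We train it on the clean inputs with guessed labels and record the statistics it computed. We then estimate those statistics robustly from the poisoned sample. If the guessed labels disagree with the estimates, we correct the labels and train again.

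Two limits should be stated at the outset. First, the noisy labels are real vectors and may leave the range of the clean labels. A guarantee proved only for flipped Boolean labels therefore does not transfer automatically. Second, the learner must access labels through a number of averages that is small compared with the sample size. This excludes small-batch stochastic gradient descent.

\subsection{Comparison to Prior Work}

General methods for robust optimization control the error of each gradient separately \cite{DKK19,PSBR20}. This gives optimal rates for convex problems with bounded gradient covariance \cite{GLZW25}. In non-convex problems, small errors can create false local minima \cite{YCRB19}. Li et al.\ \cite{LCD23} find second-order critical points, assuming also that the Hessians have bounded covariance. These methods need no clean data, but they do not preserve the behavior of a given learner. A statistical query algorithm with tolerance $\tau$ is automatically robust when $\eps\lesssim\tau$, but $\tau$ typically shrinks with the dimension.

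The closest work concerns learning under contamination when the input distribution is known, which goes back to \cite{KLS09,DKS18}. Klivans, Stavropoulos, Tian and Vasilyan \cite{KSTV25}, and Klivans, Stavropoulos, Tikhonov and Vasilyan \cite{KSTV26}, use a clean unlabeled sample as we do. They learn Boolean classes that have low-degree approximators under hypercontractive distributions, with optimal constants. For Gaussian and uniform inputs, \cite{KSTV26} deduce that efficient agnostic learning by statistical queries implies efficient learning under contamination, with a polynomial loss in the exponent of the running time. These algorithms work in a fixed space of polynomials. Ours takes the learner as given, allows every input distribution, and has polynomial overhead, but uses a wider class of label noise. We know of no earlier reduction that preserves an arbitrary gradient-based learner at a dimension-independent corruption rate.

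Kane et al.\ \cite{KDXL24} bound the \emph{total} error of a sequence of $T$ robust mean estimates, losing a factor $\log T$. Their estimates must be produced online, and they assume a stable sample. Blanc and Valiant \cite{BV25} prove a general equivalence along a different axis, between adaptive and oblivious adversaries.

\paragraph{Sources of our techniques.} Running a learner on guessed labels and updating the guess from its queries is the idea behind Feldman's characterization of statistical query learning \cite{Fel12}; see also \cite{TTV09}. Reweighting a sample to satisfy a second-moment constraint comes from \cite{DKK16}, and its form as a packing program from \cite{CDG19}. Our feasibility proof adapts the minimax and Gaussian rounding arguments of \cite{DL22,DKP20}. We compare distributions on one-dimensional tail events as in \cite{ZJS22}, and count transcripts as in \cite{DFH15}. The main new point is that the error left by the filter, in all directions at once, can be realized by a single sparse change of labels, and that this realization can be made consistent with an adaptive learner.

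\section{Framework and Algorithm}

\subsection{Formal Setting}

Let $P$ be any distribution on $\cX\times\cY$, with marginal $D$ on $\cX$. The label set $\cY$ is a compact convex subset of the unit ball of $\R^K$, such as $[-1,1]$ or the probability simplex. We write $|\cdot|$ for the Euclidean norm, take $0<\eps\le1/2$, and use $C$ for absolute constants. No sample bound below depends on $K$.

\begin{definition}[Contamination with reference inputs]
The algorithm receives $m$ i.i.d.\ \emph{reference inputs} $x'_1,\dots,x'_m$ from $D$. Independently, $n$ examples are drawn from $P$. An adversary sees everything drawn and replaces at most $\eps n$ of these examples. The algorithm receives the resulting sample $S=(x_i,y_i)_{i\le n}$.
\end{definition}

By projecting corrupted labels we may assume that all $y_i$ lie in $\cY$. For the analysis we give each reference input a \emph{hidden label} $y'_j$, so that the pairs $(x'_j,y'_j)$ are i.i.d.\ from $P$. The algorithm never sees these labels. We write $\nu$ for the uniform distribution on the $m$ reference examples.

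\begin{definition}[Label outliers]
For a distribution $\mu$, let $\cK(\mu)$ be the set of functions $e=\rho z$, with $\rho$ taking values in $[0,1]$ and $z$ in $\R^K$, such that
\[
\E_\mu[\rho]\le\eps\qquad\text{and}\qquad \E_\mu[\rho|z|^2]\le\eps .
\]
A distribution $\tilde P$ is an \emph{$(\eps,\kappa)$-label perturbation} of $P$ if, for some such $\rho,z$ with $\mu=D$, it is obtained by drawing $(x,y)\sim P$ and adding $\kappa z(x)$ to $y$ with probability $\rho(x)$.
\end{definition}

Such noise changes $\E[y\cdot\phi(x)]$ by at most $\kappa\eps^{1-1/p}\|\phi\|_{L_p}$, for every $\phi$ and every $p\ge2$. This is the bound that H\"older's inequality gives for flipping an $\eps$-fraction of the labels.

\begin{definition}[Label-linear learner]
A \emph{query} is a pair of functions $a:\cX\to\R$ and $\phi:\cX\to\R^K$. Its value on a dataset is the average of $a(x)+y\cdot\phi(x)$. A learner is \emph{$(T,b)$-label-linear} if it accesses its data only through $T$ adaptively chosen queries, each value being rounded to $b\ge 1$ bits by a rule of its choice.
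\end{definition}

Our running example is gradient descent on a model $h_w:\cX\to\R^K$ with $d$ parameters. The $i$th coordinate of the gradient is $(h_w(x)-y)\cdot\partial_ih_w(x)$ for squared loss, and $(\mathrm{softmax}(h_w(x))-y)\cdot\partial_ih_w(x)$ for cross-entropy. So $k$ full-batch steps of any first-order method make $T=dk$ queries. If there are finitely many labels, one-hot encoding puts every statistical query in this form.

\subsection{Algorithm and Theory}

\graft{} is given in Algorithm~\ref{alg:graft}. It aborts if the set $\mathcal C$ is empty or if it would exceed $5/\eps^2$ rounds. We will show that with high probability neither happens.

\begin{algorithm}[ht]
\caption{\graft$(S,x'_{1:m},\cL,\eps)$}\label{alg:graft}
\begin{algorithmic}[1]
\STATE Choose any labels $g\in\cY^m$.
\LOOP
\STATE \label{line:train} Run $\cL$ on $(x'_j,g_j)_{j\le m}$. Let $w$ be its output and $(a_t,\phi_t)_{t\le T}$ its queries.
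\STATE $\beta\gets\textsc{Estimate}(S,x'_{1:m},\phi_{1:T})$.
\STATE Let $\mathcal C$ be the set of $g'\in\cY^m$ such that, for some $e\in11\,\cK(\nu)$, we have $\E_\nu[(g'+e)\cdot\phi_t]=\beta_t$ for all $t$.
\STATE Let $g^+$ be the point of $\mathcal C$ nearest to $g$ in $L_2(\nu)$.
\STATE If $\|g^+-g\|_{L_2(\nu)}\le\eps$, return $w$ and $g$. Otherwise set $g\gets g^+$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Estimate}$(S,x'_{1:m},\phi_{1:T})$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Let $A(x)$ be the $T\times T$ matrix with entries $\phi_s(x)\cdot\phi_t(x)$.
\STATE Maximize $\sum_iq_i$ over $q\in[0,1]^n$ subject to $\frac1n\sum_iq_iA(x_i)\preceq\frac1m\sum_jA(x'_j)$.
\STATE Return $\beta_t=\frac1n\sum_iq_i\,y_i\cdot\phi_t(x_i)$ for $t\le T$.
\end{algorithmic}
\end{algorithm}

\paragraph{Theoretical Guarantees.} Our main theorem places no condition on $P$ or on the queries. They need not be bounded, or even have finite variance.

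\begin{theorem}\label{thm:main}
Let $\cL$ be a deterministic $(T,b)$-label-linear learner, and let
\[
n,m\ \ge\ C\,\frac{Tb+\log(1/\delta)}{\eps^2}\,\log^2(2/\eps).
\]
With probability at least $1-\delta$, \graft{} stops after at most $5/\eps^2$ runs of $\cL$, and there are $e_1,\dots,e_m\in\R^K$ with
\[
\#\{j:e_j\ne0\}\le\eps m\qquad\text{and}\qquad\sum_j|e_j|^2\le C\eps m
\]
such that its last run has the same queries, the same answers and the same output as the run of $\cL$ on $(x'_j,\,y'_j+e_j)_{j\le m}$.
\end{theorem}

One can apply this to a randomized learner by fixing its seed, but the noise $e$ may then depend on the seed. In the example of the introduction, it could cancel the gradient at the starting point. Our second theorem removes this dependence. Call a learner \emph{$(T,\tau)$-bounded} if it makes $T$ queries with $|a|,|\phi|\le1$ everywhere, and each value is rounded to the nearest multiple of $\tau\in(0,1)$. For such a learner, line~\ref{line:train} runs $\cL$ with $R$ fresh seeds and pools all the queries.

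\begin{theorem}\label{thm:rand}
Let $\cL$ be a randomized $(T,\tau)$-bounded learner. For suitable $R,n,m=\mathrm{poly}(T,1/\tau,1/\eps,1/\delta)$, with probability at least $1-\delta$, \graft{} returns labels $g$ with the following property. There is a single $(\eps,23)$-label perturbation $\tilde P$ of $P$ such that, when $\cL$ is run on $(x'_j,g_j)_{j\le m}$ with a fresh seed, with probability at least $1-\delta$ every answer is within $\tau$ of the expectation of the query under $\tilde P$.
\end{theorem}

Suppose that $\cL$ meets some goal with probability $p$ whenever its queries are answered to tolerance $\tau$ from an $(\eps,23)$-label perturbation of $P$. Then, trained on the labels $g$, it meets that goal with probability at least $p-2\delta$ under poisoning.

Each resource used in Theorem~\ref{thm:main} is needed. Precise statements are in Appendix~\ref{app:lower}.

\begin{proposition}[Informal]
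The conclusion of Theorem~\ref{thm:main} requires $\Omega(T/\eps^2)$ labeled examples. A wrapper that only relabels, retrains and evaluates recorded queries requires $\Omega(1/\eps^2)$ runs. Without reference inputs, even least squares cannot be hardened in polynomial time, assuming that Continuous LWE is subexponentially hard.
\end{proposition}

\paragraph{Computational Considerations.} Algorithm~\ref{alg:est} solves a packing semidefinite program. When $\cY$ is an interval, a simplex or a ball, the projection onto $\mathcal C$ is a second-order cone program. Both have polynomial size, and as is customary we treat them as solved exactly. For a neural network, recording the queries amounts to saving the iterates and evaluating Jacobians there. We have not optimized constants or polynomial factors, and we report no experiments.

\paragraph{Concrete Applications.} Consider \emph{noisy gradient descent} (see, e.g., \cite{AS20}). It draws $w_0\in\R^d$ from any distribution and takes $k$ gradient steps, adding independent $\mathcal N(0,s^2I)$ noise to each average gradient. Suppose that each coordinate of the per-example gradient has the form $a(x)+y\cdot\phi(x)$ with $|a|,|\phi|\le G$, which can be enforced by clipping. The architecture is arbitrary.

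\begin{corollary}\label{cor:gd}
With $\mathrm{poly}(d,k,1+G/s,1/\eps,1/\delta)$ samples and runs, with probability at least $1-\delta$, there is an $(\eps,23)$-label perturbation $\tilde P$ of $P$ for which the following two laws of $(w_0,\dots,w_k)$ are within total variation distance $2\delta$: noisy gradient descent on the labels returned by \graft, with suitably rounded averages, and noisy gradient descent on the population $\tilde P$.
\end{corollary}

If only a critical point is wanted, the learner can be a complete black box, as in \sever. Let the loss be $f(w;x,y)=a(w;x)+y\cdot h(w;x)$ for $w$ in a domain in $\R^d$. Up to terms independent of $w$, this covers squared loss and every loss with finitely many labels. Following \cite{DKK19}, $w$ is a \emph{$\gamma$-approximate critical point} of $F$ if $\partial_vF(w)\ge-\gamma$ for every unit direction $v$ that is feasible at $w$. Let $\hat f=\E_\nu f$ and $\bar f=\E_Pf$ be the clean empirical and population risks; we assume that derivatives commute with $\E_P$. In line~\ref{line:train}, we now take $\phi_i=\partial_ih(w;\cdot)$ for $i\le d$.

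\begin{corollary}\label{cor:crit}
Suppose that $\cL$ maps any dataset with labels in $\cY$ to a $\gamma$-approximate critical point of its empirical risk, written with $B$ bits. Let $n,m\ge C(d+B+\log(1/\delta))\,\eps^{-2}\log^2(2/\eps)$. With probability at least $1-\delta$, the output $w$ of \graft{} satisfies the following.
\begin{itemize}
\item[(i)] For every feasible unit $v$ and every $p\ge2$, we have $\partial_v\hat f(w)\ge-\gamma-23\,\eps^{1-1/p}\,\|\partial_vh(w;\cdot)\|_{L_p(\nu)}$.
\item[(ii)] If $\E_D\exp\big((|\partial_va|^2+|\partial_vh|^2)/\sigma^2\big)\le2$ at all parameters and for all unit $v$, then $w$ is a $\big(\gamma+O(\sigma\eps\sqrt{\log(2/\eps)})\big)$-approximate critical point of $\bar f$.
\end{itemize}
\end{corollary}

Thus clean unlabeled data resolves the first two questions of \cite{DKK19} for these losses. By (i), the error in each direction depends only on the gradients in that direction. By (ii), it is nearly linear in $\eps$, with neither Gaussianity nor sum-of-squares. For comparison, when the covariance is unknown, improving on $\sqrt\eps$ faces a statistical query barrier already in linear regression \cite{DKS19}.

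\subsection{Overview of \graft{} and its Analysis}

Suppose first that the queries are fixed and span a space $V$. We want one change of labels that explains the errors in all of our estimates. By convex duality, it suffices that the error on each $\phi\in V$ be at most a constant times
\[
N(\phi)=\eps\cdot\big(\text{root mean square of $|\phi|$ over its largest $\eps$-fraction of values}\big).
\]
The usual filter guarantee, $O(\sqrt\eps\,\|\phi\|_{L_2})$, is too weak for this. We instead require that the weighted second moments be dominated by the reference moments with constant exactly one. The bulk of $|\phi|^2$ has nearly the same mean in both samples. Domination then leaves the poison no more second moment than about that of the clean tail, and the required bound follows. A Gaussian rounding argument shows that such weights exist for every distribution.

The real queries depend on earlier answers, so a reweighting that repairs one run may produce an entirely different one. We therefore discard the weights after each round and measure progress in label space. Whatever the queries were, the convex set $\mathcal C$ contains the hidden labels. Each projection of length more than $\eps$ brings $g$ closer to them by $\eps^2$ in squared distance. Once the projection is short, the remaining discrepancy is itself admissible label noise, which is why the simulation is exact.

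For a randomized learner we fit the noise to $R$ sampled runs. The error on any other query is a linear functional of bounded norm. It is small on the sampled queries, so concentration of their covariance operator shows that it is small on a fresh run.

\section{Discussion}

We have shown that, for label-linear learners with clean unlabeled data, defending against poisoning comes down to tolerating label outliers. Three directions go beyond our results.

\paragraph{Labels that stay in range.} Our noise is sparse and has bounded mean square, but it is not uniformly bounded. By duality, a uniform bound calls for comparing first absolute moments over $V$, which a spectral constraint does not do. It would be useful to identify the learners for which this is possible.

\paragraph{Small batches.} Theorem~\ref{thm:main} uses more examples than queries. Small-batch stochastic gradient descent can emulate general learning algorithms \cite{AS20}, so covering it may require restrictions on the architecture.

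\paragraph{Fewer samples for structured learners.} The factor $T$ is necessary in the worst case. When the Jacobians along a run lie near a space of low dimension, one may hope to pay only for that dimension.

\begin{thebibliography}{WZDD24}
\small
\bibitem[AFS12]{AFS12} A.~Argyriou, R.~Foygel, and N.~Srebro. Sparse prediction with the $k$-support norm. \emph{NeurIPS}, 2012.
\bibitem[AS20]{AS20} E.~Abbe and C.~Sandon. On the universality of deep learning. \emph{NeurIPS}, 2020.
\bibitem[BRST21]{BRST21} J.~Bruna, O.~Regev, M.~J. Song, and Y.~Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[BV25]{BV25} G.~Blanc and G.~Valiant. Adaptive and oblivious statistical adversaries are equivalent. \emph{STOC}, 2025.
\bibitem[CDG19]{CDG19} Y.~Cheng, I.~Diakonikolas, and R.~Ge. High-dimensional robust mean estimation in nearly-linear time. \emph{SODA}, 2019.
\bibitem[DFH$^+$15]{DFH15} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
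\bibitem[DKK$^+$16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.
\bibitem[DKK$^+$19]{DKK19} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, J.~Steinhardt, and A.~Stewart. Sever: A robust meta-algorithm for stochastic optimization. \emph{ICML}, 2019.
\bibitem[DKP20]{DKP20} I.~Diakonikolas, D.~M. Kane, and A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. \emph{NeurIPS}, 2020.
\bibitem[DKR23]{DKR23} I.~Diakonikolas, D.~M. Kane, and L.~Ren. Near-optimal cryptographic hardness of agnostically learning halfspaces and ReLU regression under Gaussian marginals. \emph{ICML}, 2023.
\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~M. Kane, and A.~Stewart. Learning geometric concepts with nasty noise. \emph{STOC}, 2018.
\bibitem[DKS19]{DKS19} I.~Diakonikolas, W.~Kong, and A.~Stewart. Efficient algorithms and lower bounds for robust linear regression. \emph{SODA}, 2019.
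\bibitem[DKTZ22]{DKTZ22} I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis. Learning a single neuron with adversarial label noise via gradient descent. \emph{COLT}, 2022.
\bibitem[DL01]{DL01} L.~Devroye and G.~Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[DL22]{DL22} J.~Depersin and G.~Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. \emph{Annals of Statistics}, 2022.
\bibitem[FCG20]{FCG20} S.~Frei, Y.~Cao, and Q.~Gu. Agnostic learning of a single neuron with gradient descent. \emph{NeurIPS}, 2020.
\bibitem[Fel12]{Fel12} V.~Feldman. A complete characterization of statistical query learning with applications to evolvability. \emph{JCSS}, 2012.
\bibitem[GJ95]{GJ95} P.~Goldberg and M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 1995.
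\bibitem[GLZW25]{GLZW25} C.~Gao, A.~Lowy, X.~Zhou, and S.~J. Wright. Optimal rates for robust stochastic convex optimization. \emph{FORC}, 2025.
\bibitem[KDXL24]{KDXL24} D.~M. Kane, I.~Diakonikolas, H.~Xiao, and S.~Liu. Online robust mean estimation. \emph{SODA}, 2024.
\bibitem[KLS09]{KLS09} A.~R. Klivans, P.~M. Long, and R.~A. Servedio. Learning halfspaces with malicious noise. \emph{JMLR}, 2009.
\bibitem[KSTV25]{KSTV25} A.~R. Klivans, K.~Stavropoulos, K.~Tian, and A.~Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. arXiv:2505.20177, 2025.
\bibitem[KSTV26]{KSTV26} A.~R. Klivans, K.~Stavropoulos, S.~Tikhonov, and A.~Vasilyan. Efficient robust learning at the information-theoretic limit. arXiv:2609.17655, 2026.
\bibitem[LCD$^+$23]{LCD23} S.~Li, Y.~Cheng, I.~Diakonikolas, J.~Diakonikolas, R.~Ge, and S.~J. Wright. Robust second-order nonconvex optimization and its application to low rank matrix sensing. \emph{NeurIPS}, 2023.
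\bibitem[PSBR20]{PSBR20} A.~Prasad, A.~S. Suggala, S.~Balakrishnan, and P.~Ravikumar. Robust estimation via robust gradient estimation. \emph{JRSS B}, 2020.
\bibitem[Tie23]{Tie23} S.~Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. \emph{COLT}, 2023.
\bibitem[TTV09]{TTV09} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem[WZDD24]{WZDD24} P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas. Sample and computationally efficient robust learning of Gaussian single-index models. \emph{NeurIPS}, 2024.
\bibitem[YCRB19]{YCRB19} D.~Yin, Y.~Chen, K.~Ramchandran, and P.~Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. \emph{ICML}, 2019.
\bibitem[ZJS22]{ZJS22} B.~Zhu, J.~Jiao, and J.~Steinhardt. Generalized resilience and robust statistics. \emph{Annals of Statistics}, 2022.
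\end{thebibliography}

\appendix
\section*{Appendix}

Appendix~\ref{app:prelim} gives the dual description of label outliers. Appendix~\ref{app:general} proves Theorem~\ref{thm:main}, and Appendix~\ref{app:rand} proves Theorem~\ref{thm:rand}. The applications are derived in Appendix~\ref{app:apps} and the lower bounds in Appendix~\ref{app:lower}.

\section{Preliminaries}\label{app:prelim}

\paragraph{Notation.} We identify a sample with its empirical distribution, and write $S_0$ for the labeled sample before corruption. Under $\nu$, a uniform index $j$ is drawn, and $y$, $g$, $e$, $\phi$ stand for $y'_j$, $g_j$, $e_j$, $\phi(x'_j)$. We write $(t)_+=\max\{t,0\}$. All spaces are standard Borel and all maps are measurable.

Call $\rho$ \emph{admissible} for $\mu$ if $0\le\rho\le1$ and $\E_\mu\rho\le\eps$. For $\phi\in L_2(\mu)$, define
\begin{equation}\label{eq:N}
N_\mu(\phi)^2=\eps\sup_{\rho\text{ admissible}}\E_\mu[\rho|\phi|^2]=\eps\int_0^\infty\min\{\eps,\mu(|\phi|^2>s)\}\,ds .
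\end{equation}
The two expressions agree because the best $\rho$ is concentrated on the largest values of $|\phi|$. As a supremum of seminorms, $N_\mu$ is a seminorm. The choice $\rho\equiv\eps$ and H\"older's inequality give
\begin{equation}\label{eq:holder}
\eps\|\phi\|_{L_2(\mu)}\le N_\mu(\phi)\le\eps^{1-1/p}\|\phi\|_{L_p(\mu)}\qquad(p\ge2).
\end{equation}
The next lemma is a form of the duality between the top-$k$ norm and the $k$-support norm \cite{AFS12}.

\begin{lemma}\label{lem:dual}
The set $\cK(\mu)$ has the following properties.
\begin{itemize}
\item[(i)] It is convex and symmetric, contains the $L_2$ ball of radius $\eps$, and lies in the $L_2$ ball of radius $\sqrt\eps$. Moreover, $\sup_{e\in\cK(\mu)}\E_\mu[e\cdot\phi]=N_\mu(\phi)$.
\item[(ii)] Let $\phi_1,\dots,\phi_T\in L_2(\mu)$, $\theta\in\R^T$ and $\kappa,\zeta\ge0$. Suppose that $c\cdot\theta\le\kappa N_\mu(\sum_tc_t\phi_t)+\zeta\|c\|_1$ for all $c\in\R^T$. Then for each $\zeta'>\zeta$ there is $e\in\kappa\cK(\mu)$ with $|\theta_t-\E_\mu[e\cdot\phi_t]|\le\zeta'$ for all $t$. If $\mu$ has finite support, one can take $\zeta'=\zeta$.
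\end{itemize}
\end{lemma}

\begin{proof}
A function $e$ is in $\cK(\mu)$ exactly when $\E_\mu[|e|^2/\rho]\le\eps$ for some admissible $\rho$, with $0/0=0$. The map $(e,\rho)\mapsto|e|^2/\rho$ is convex and lower semicontinuous. So $\cK(\mu)$ is convex, and it is compact if $\mu$ has finite support. The two inclusions follow from $\rho\equiv\eps$ and from $\rho\le1$. For fixed $\rho$, Cauchy--Schwarz shows that the largest value of $\E_\mu[\rho\,z\cdot\phi]$ is $(\eps\,\E_\mu[\rho|\phi|^2])^{1/2}$, attained with $z$ proportional to $\phi$. This proves (i).

By (i), the right side of the hypothesis in (ii) is the support function of the convex set
\[
\{(\E_\mu[e\cdot\phi_t])_{t\le T}:e\in\kappa\cK(\mu)\}+[-\zeta,\zeta]^T .
\]
Hence $\theta$ lies in the closure of this set. The set is closed when $\mu$ has finite support.
\end{proof}

\section{General Analysis of \graft}\label{app:general}

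We analyze a slightly more general algorithm. Fix a finite family $\cV$ of linear spaces of functions $\cX\to\R^K$, each of dimension at most $T$. Line~\ref{line:train} may be any procedure that returns functions spanning a member of $\cV$. We first show that the algorithm succeeds under a deterministic condition on the clean samples, and then that the condition holds with high probability.

\paragraph{Deterministic Regularity Condition.} A \emph{test event} is a set $\{|\phi(x)|^2>s\}$ or $\{y\cdot\phi(x)>s\}$, where $s\ge0$ and $\phi$ belongs to some $V\in\cV$.

\begin{assumption}\label{ass}
For some $\alpha\le\eps/(8\ln(4/\eps))$, every test event $E$ satisfies $|S_0(E)-P(E)|\le\alpha$ and $|\nu(E)-P(E)|\le\alpha$.
\end{assumption}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass}, \graft{} returns within $5/\eps^2$ rounds. If $g$ is the returned labeling and $V$ is the span of the functions of the last round, then there is $e\in23\,\cK(\nu)$ such that
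\[
\E_\nu[g\cdot\phi]=\E_\nu[(y+e)\cdot\phi]\qquad\text{for all }\phi\in V .
\]
In particular, $|\E_\nu[(g-y)\cdot\phi]|\le23N_\nu(\phi)$ for all $\phi\in V$.
\end{theorem}

\begin{proposition}\label{prop:sample}
If $\cV$ is independent of the clean samples and $n,m\ge C(T+\log|\cV|+\log(1/\delta))/\alpha^2$, then the bounds of Assumption~\ref{ass} hold with probability at least $1-\delta$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:general}}

We use two lemmas about a single call to Algorithm~\ref{alg:est}, on functions that span some $V\in\cV$. The first says that little weight is removed. The second says that the remaining error is no more than label outliers could cause.

\begin{lemma}\label{lem:feasible}
Under Assumption~\ref{ass}, the weights satisfy $\frac1n\sum_i(1-q_i)\le2\eps$.
\end{lemma}

\begin{lemma}\label{lem:accurate}
Under Assumption~\ref{ass}, every $\phi\in V$ satisfies
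\[
\Big|\frac1n\sum_iq_i\,y_i\cdot\phi(x_i)-\E_\nu[y\cdot\phi]\Big|\le11\,N_\nu(\phi).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general} from the lemmas]
Fix a round. By Lemma~\ref{lem:accurate} and Lemma~\ref{lem:dual}(ii) with $\zeta=0$, there is $e^{(1)}\in11\,\cK(\nu)$ with $\beta_t=\E_\nu[(y+e^{(1)})\cdot\phi_t]$ for all $t$. So the compact convex set $\mathcal C$ contains the vector $y'$ of hidden labels. Since $g^+$ is the projection of $g$ onto $\mathcal C$, in $L_2(\nu)$ we have
\[
\|g^+-y'\|^2\le\|g-y'\|^2-\|g^+-g\|^2 .
\]
Initially $\|g-y'\|^2\le4$, and each round but the last decreases this quantity by more than $\eps^2$. Hence there are at most $4/\eps^2+1\le5/\eps^2$ rounds.

In the last round, $g^+\in\mathcal C$ gives $e^{(2)}\in11\,\cK(\nu)$ with $\beta_t=\E_\nu[(g^++e^{(2)})\cdot\phi_t]$ for all $t$. The stopping rule and Lemma~\ref{lem:dual}(i) give $g-g^+\in\cK(\nu)$. Put $e=e^{(1)}-e^{(2)}+(g-g^+)$. By convexity and symmetry, $e\in23\,\cK(\nu)$. Comparing the two expressions for $\beta_t$ gives $\E_\nu[g\cdot\phi_t]=\E_\nu[(y+e)\cdot\phi_t]$ for all $t$. The last claim follows from Lemma~\ref{lem:dual}(i).
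\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
For $M\succeq0$, let $u(x)=\mathrm{tr}(MA(x))\ge0$. We first show that
\begin{equation}\label{eq:trunc}
\E_{S_0}\min\{1,u\}\le\E_\nu u+\eps .
\end{equation}
Let $\xi\sim\mathcal N(0,M)$ and $\phi_\xi=\sum_t\xi_t\phi_t\in V$. For fixed $x$, the variable $|\phi_\xi(x)|^2=\xi^\top A(x)\xi$ is distributed as $u(x)\sum_lp_lG_l^2$. Here the $G_l$ are independent standard Gaussians, and the $p_l$ are nonnegative and sum to one. Let $\Lambda=2\ln(4/\eps)$. Since $\Pr[G_1^2>s]\le \exp(-s/2)$, we have $\E(G_1^2-\Lambda)_+\le2\exp(-\Lambda/2)=\eps/2$. By concavity of $\min\{\Lambda,\cdot\}$,
\[
\E_\xi\min\{\Lambda,|\phi_\xi(x)|^2\}\ge\E\min\{\Lambda,u(x)G_1^2\}\ge\min\{1,u(x)\}\,\E\min\{\Lambda,G_1^2\}\ge\min\{1,u(x)\}-\frac\eps2 .
\]
For each $\xi$, integrating Assumption~\ref{ass} over $s\in[0,\Lambda]$ gives
\[
\E_{S_0}\min\{\Lambda,|\phi_\xi|^2\}\le\E_\nu\min\{\Lambda,|\phi_\xi|^2\}+2\alpha\Lambda\le\E_\nu|\phi_\xi|^2+\frac\eps2 .
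\]
Averaging over $\xi$ and combining the two displays proves \eqref{eq:trunc}.

Let $Q$ be the set of $q\in[0,1]^n$ with $\E_{S_0}[1-q]\le\eps$. We claim that for each $M\succeq0$, some $q\in Q$ has $\E_{S_0}[qu]\le\E_\nu u$. Remove weight exactly $\eps$ from the largest values of $u$. That is, choose $q$ and $\theta\ge0$ with $\E_{S_0}[1-q]=\eps$, with $q=1$ where $u<\theta$, and with $q=0$ where $u>\theta$. If $\theta=0$, then $\E_{S_0}[qu]=0$. Otherwise $\E_{S_0}\min\{1,u/\theta\}=\E_{S_0}[qu]/\theta+\eps$, and the claim is \eqref{eq:trunc} applied to $M/\theta$.

Apply the minimax theorem to $Q$ and the positive semidefinite matrices of trace one. It gives a single $q\in Q$ with $\E_{S_0}[qA]\preceq\E_\nu A$. Now set the weights of the replaced examples to zero. The result is feasible for Algorithm~\ref{alg:est} on $S$, and removes total weight at most $2\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
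Let $\mu$ be the measure that gives mass $q_i/n$ to $(x_i,y_i)$. The constraint in Algorithm~\ref{alg:est} says that
\begin{equation}\label{eq:dom}
\int|\phi|^2\,d\mu\le\E_\nu|\phi|^2\qquad\text{for all }\phi\in V.
\end{equation}
Passing from $\mu$ to $S$, then to $S_0$, and then to $\nu$, we see from Lemma~\ref{lem:feasible} that every test event has
\begin{equation}\label{eq:close}
|\mu(E)-\nu(E)|\le2\eps+\eps+2\alpha\le4\eps .
\end{equation}
If $N_\nu(\phi)=0$, then $\phi$ vanishes almost everywhere under $\nu$ and $\mu$, by \eqref{eq:holder} and \eqref{eq:dom}, and there is nothing to prove. Otherwise rescale so that $N_\nu(\phi)=\eps$. Then $\E_\nu[\rho|\phi|^2]\le\eps$ for all admissible $\rho$. This forces $\nu(|\phi|>1)<\eps$, so the indicator of that event is admissible. Therefore
\[
\E_\nu(|\phi|^2-1)_+\le\eps .
\]
Integrating \eqref{eq:close} over $s\in[0,1]$ gives $\int\min\{1,|\phi|^2\}\,d\mu\ge\E_\nu\min\{1,|\phi|^2\}-4\eps$. Subtracting this from \eqref{eq:dom}, we obtain
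\[
\int(|\phi|^2-1)_+\,d\mu\le\E_\nu(|\phi|^2-1)_++4\eps\le5\eps .
\]
Let $Z=y\cdot\phi(x)$, and let $\bar Z$ be $Z$ clipped to $[-1,1]$. Since $|y|\le1$,
\[
|Z-\bar Z|\le(|\phi|-1)_+\le\tfrac12(|\phi|^2-1)_+ .
\]
So clipping changes the integrals of $Z$ under $\mu$ and $\nu$ by at most $3\eps$ in total. Finally, $\bar Z=\int_0^1(\mathbf 1[Z>s]-\mathbf 1[-Z>s])\,ds$, and $-\phi\in V$. By \eqref{eq:close}, the two integrals of $\bar Z$ differ by at most $8\eps$. The total error is at most $11\eps=11N_\nu(\phi)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sample}}

Fix $V\in\cV$ and a basis of it. For a given example, membership in a test event of either type is one polynomial inequality of degree at most two in $s$ and the coefficients of $\phi$. A class defined by one inequality of bounded degree in $T+1$ real parameters has VC dimension $O(T)$ \cite{GJ95}. For a class of VC dimension $v$ and $n$ i.i.d.\ points, all empirical probabilities are within $C\sqrt{(v+\log(1/\delta'))/n}$ of the truth with probability $1-\delta'$ \cite{DL01}. A union bound over $\cV$, the two types of event and the two samples finishes the proof.\qed

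\subsection{Proof of Theorem~\ref{thm:main}}

The queries of $\cL$ are determined by its $Tb$ answer bits. So the possible spans of $\phi_1,\dots,\phi_T$ form a family $\cV$ of size at most $2^{Tb}$ that does not depend on the data. By Proposition~\ref{prop:sample}, Assumption~\ref{ass} holds with probability at least $1-\delta$. Let $e$ be given by Theorem~\ref{thm:general}.

We now make $e$ sparse. Halving $\rho$ and doubling $z$, we can write $e=\rho z$ with $\E_\nu\rho\le\eps/2$ and $\E_\nu[\rho|z|^2]\le2\cdot23^2\eps$. Keep $z$ fixed, and consider the polytope of all $\rho'\in[0,1]^m$ that agree with $\rho$ on the $T+2$ linear functionals
\[
\E_\nu[\rho'],\qquad\E_\nu[\rho'|z|^2],\qquad\E_\nu[\rho'z\cdot\phi_t]\quad(t\le T).
\]
This polytope contains $\rho$, so it has a vertex $\rho'$. A vertex has at most $T+2$ coordinates outside $\{0,1\}$, and at most $\eps m/2$ of its coordinates equal one. So $e'=\rho'z$ has at most $\eps m/2+T+2\le\eps m$ nonzero entries. Also $\E_\nu|e'|^2\le\E_\nu[\rho'|z|^2]\le1058\,\eps$.

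Every query of the last run has the same value under the labels $g$ and $y'+e'$, since the inputs are the same and $\E_\nu[g\cdot\phi_t]=\E_\nu[(y+e')\cdot\phi_t]$. By induction on $t$, the run on $y'+e'$ asks the same queries and receives the same answers.\qed

\section{Analysis of \graft{} for Randomized Learners}\label{app:rand}

This section proves Theorem~\ref{thm:rand}. Set
\[
\alpha=\min\Big\{\frac{\eps}{8\ln(4/\eps)},\ \frac{\delta\tau^2}{8\cdot27^2\,T}\Big\},\qquad
\eta=\frac{\delta\tau^2}{8\cdot26^2},\qquad
R=\Big\lceil\frac{160\,T^2}{\eta^2\eps^2\delta}\Big\rceil .
\]
Draw the seeds for all rounds in advance, independently of the data and of the adversary. We condition on two events, each of probability at least $1-\delta/2$.

\paragraph{The samples are representative.} Each answer takes at most $6/\tau$ values. Given the seeds, the possible spans thus have dimension at most $RT$ and number at most $(5/\eps^2)(6/\tau)^{RT}$. The first event is that Assumption~\ref{ass} holds for this family, and that $|\E_\nu a-\E_Da|\le\alpha$ for every query $(a,\phi)$ that these seeds can produce. By Proposition~\ref{prop:sample} and Hoeffding's inequality, polynomial $n$ and $m$ suffice.

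\paragraph{The seeds are representative.} Let $H$ be the Hilbert space of $\R^{1+K}$-valued functions on $\cX$ with $\|\psi\|_H^2=\E_\nu|\psi|^2+\E_D|\psi|^2$. A query $\psi=(a,\phi)$ has $\|\psi\|_H^2\le4$. For the current labels $g$ and a seed $r$, let $\psi_1^r,\dots,\psi_T^r$ be the queries asked. The operator $M(r)=\sum_t\psi^r_t\otimes\psi^r_t$ has Hilbert--Schmidt norm at most $4T$.

Given the data and the earlier rounds, the $R$ seeds of the current round are i.i.d. So the average $\hat M$ of their operators satisfies $\E\|\hat M-\E_rM(r)\|_{\mathrm{HS}}^2\le16T^2/R$. The second event is that
\begin{equation}\label{eq:cov}
\|\hat M-\E_rM(r)\|_{\mathrm{HS}}\le\eta\qquad\text{in every round.}
\end{equation}
By Markov's inequality and a union bound over $5/\eps^2$ rounds, it fails with probability at most $80T^2/(R\eta^2\eps^2)\le\delta/2$.

\paragraph{Constructing $\tilde P$.} Let $(a_l,\phi_l)_{l\le RT}$ be the pooled queries of the last round, and put $\theta_l=\E_\nu[g\cdot\phi_l]-\E_P[y\cdot\phi_l]$. Take $c$ with $\|c\|_1=1$ and let $\phi=\sum_lc_l\phi_l$, so that $|\phi|\le1$. Integrating Assumption~\ref{ass} over $s\in[0,1]$ and using \eqref{eq:N} gives
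\[
|\E_\nu[y\cdot\phi]-\E_P[y\cdot\phi]|\le2\alpha,\qquad N_\nu(\phi)\le N_D(\phi)+\sqrt\alpha .
\]
With Theorem~\ref{thm:general}, this yields $c\cdot\theta\le23N_D(\phi)+25\sqrt\alpha$. By homogeneity and Lemma~\ref{lem:dual}(ii), there is $e\in23\,\cK(D)$ with $|\theta_l-\E_D[e\cdot\phi_l]|\le26\sqrt\alpha$ for all $l$. Let $\tilde P$ be the corresponding $(\eps,23)$-label perturbation. It shifts the conditional mean of the label by $e(x)$.

\paragraph{A fresh seed.} For $\psi=(a,\phi)\in H$, define
\[
\Delta(\psi)=\E_\nu[a+g\cdot\phi]-\E_{\tilde P}[a+y\cdot\phi].
\]
This is a linear functional on $H$ of norm at most $2\sqrt2+23\sqrt\eps\le26$, and we identify it with a vector in $H$. On each pooled query, $|\Delta|\le\alpha+26\sqrt\alpha\le27\sqrt\alpha$. Although $\Delta$ depends on the sampled seeds, \eqref{eq:cov} bounds the quadratic form on all vectors at once. Hence
\[
\E_r\sum_t\Delta(\psi_t^r)^2=\langle\Delta,\E_rM(r)\,\Delta\rangle\le\langle\Delta,\hat M\Delta\rangle+26^2\eta\le27^2\,T\alpha+26^2\eta\le\frac{\delta\tau^2}{4}.
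\]
By Markov's inequality, with probability at least $1-\delta$ over a fresh seed, all its queries have $|\Delta(\psi^r_t)|\le\tau/2$. Rounding adds at most $\tau/2$.\qed

\section{Applications of the General Algorithm}\label{app:apps}

\subsection{Proof of Corollary~\ref{cor:gd}}

Divide each gradient coordinate by $G$, and regard $w_0$ and the Gaussian noise as the seed. This gives a $(dk,\tau)$-bounded learner, and we take $\tau=\min\{1/2,\ \delta s/(Gdk)\}$. Let $\tilde P$ be given by Theorem~\ref{thm:rand}.

Start the two processes at the same point and couple them one gradient coordinate at a time. Suppose that they agree so far, and that the next answer on the labels $g$ is $\tau$-accurate. Then the two noisy coordinates are Gaussians of variance $s^2$ whose means differ by at most $G\tau$. They can be coupled to agree except with probability $G\tau/s$. The run on $g$ receives an inaccurate answer with probability at most $\delta$. So the trajectories differ with probability at most $\delta+dkG\tau/s\le2\delta$.\qed

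\subsection{Proof of Corollary~\ref{cor:crit}}

There are at most $2^B$ possible spans, each of dimension at most $d$, so Proposition~\ref{prop:sample} and Theorem~\ref{thm:general} apply. Let $f_g$ be the empirical risk under the returned labels. The function $\partial_vh(w;\cdot)$ lies in the final span, and therefore
\[
|\partial_vf_g(w)-\partial_v\hat f(w)|=|\E_\nu[(g-y)\cdot\partial_vh]|\le23N_\nu(\partial_vh).
\]
Since $\partial_vf_g(w)\ge-\gamma$ for feasible $v$, part (i) follows from \eqref{eq:holder}.

For (ii), fix a possible output $w$, a unit vector $v$, and a set $I$ of $\lceil\eps m\rceil$ indices. Markov's inequality gives
\[
\Pr\Big[\sum_{j\in I}|\partial_vh(w;x'_j)|^2>\sigma^2t\Big]\le2^{|I|}\exp(-t).
\]
Take a union bound over $I$, over the $2^B$ outputs, and over a $1/2$-net of the sphere of size $5^d$. By our choice of $m$, it suffices to take $t=O(\eps m\log(2/\eps))$. Thus $N_\nu(\partial_vh)=O(\sigma\eps\sqrt{\log(2/\eps)})$ on the net. Since $v\mapsto N_\nu(\partial_vh)$ is a seminorm, the bound extends to the sphere with a factor of two.

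Finally, $\partial_vf$ is $O(\sigma)$-sub-Gaussian. The same net gives $|\nabla\hat f(w)-\nabla\bar f(w)|=O(\sigma\sqrt{(d+B+\log(1/\delta))/m})=O(\sigma\eps)$ for all possible outputs. Allotting failure probability $\delta/3$ to each of the three events completes the proof.\qed

\section{Lower Bounds}\label{app:lower}

In the first two results, $\eps$ is sufficiently small, $m$ is as in Theorem~\ref{thm:main}, and the adversary does nothing. We say that a procedure \emph{succeeds} if it returns the output of $\cL$ on $(x'_j,y'_j+e_j)_j$ for some $e$ as in that theorem. By Cauchy--Schwarz, any such $e$ has $\E_\nu|e|=O(\eps)$.

\subsection{Labeled Examples}

\begin{proposition}
There is a $(T,O(\log(T/\eps)))$-label-linear learner for which success with probability $2/3$ on every $P$ requires $n=\Omega(T/\eps^2)$.
\end{proposition}

\begin{proof}
Let $x$ be uniform on $\{1,\dots,T\}$ and let $y\in\{\pm1\}$. The learner reports the $T$ averages of $y\,\mathbf 1[x=t]$ to precision $\eps/T$. With probability $0.99$, the hidden labels give averages within $O(\sqrt{T/m})=O(\eps)$ of their expectations in $\ell_1$. The noise $e$ moves them by $O(\eps)$ in $\ell_1$. So a successful procedure estimates the biases of $T$ coins with average error $O(\eps)$. The reference inputs carry no information about these biases. The standard Fano bound for this problem gives $n=\Omega(T/\eps^2)$.
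\end{proof}

\subsection{Training Runs}

A \emph{relabeling wrapper} runs $\cL$ on the reference inputs with labels of its choice, and returns the output of one of these runs. It examines inputs only by evaluating queries asked in earlier runs. \graft{} is such a wrapper.

\begin{proposition}
There is a $(\Theta(1/\eps^2),1)$-label-linear learner for which any relabeling wrapper that succeeds with probability $2/3$ on every $P$ makes $\Omega(1/\eps^2)$ runs.
\end{proposition}

\begin{proof}
Let $k$ be odd. An input $x$ consists of independent uniform signs $x_u$, one for each string $u\in\{\pm1\}^{<k}$. For a uniformly random secret $\pi\in\{\pm1\}^k$, let $y=\mathrm{sign}(\sum_{t\le k}\pi_tx_{\pi_{<t}})$. The learner starts with the empty string $u$. It appends to $u$ the sign of the average of $yx_u$, repeats this $k$ times, and outputs $u$.

We have $\E[yx_{\pi_{<t}}\mid\pi]=\pi_tc_k$ with $c_k=\Theta(1/\sqrt k)$. Choose $k=\Theta(1/\eps^2)$ so that $c_k/2$ exceeds the bound on $\E_\nu|e|$. By Hoeffding's inequality, with probability $0.9$ all $k$ averages under $\nu$ are within $c_k/2$ of their means. The learner then outputs $\pi$ for every permitted $e$. So, with probability at least $1/2$, one of the wrapper's runs must output $\pi$.

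Let $\mathcal F_j$ be generated by $\pi_{\le j}$, the wrapper's coins, all reference inputs, the labels of $S$, and those coordinates $x_u$ of the inputs of $S$ for which $\pi_{\le j}$ is not a prefix of $u$. Given $\mathcal F_j$, the suffix $\pi_{>j}$ is uniform. Indeed, whatever its value, it contributes a sum of $k-j$ fresh uniform signs to each label.

Let $J_i$ be the maximum, over the first $i$ runs, of the first position at which the output differs from $\pi$. We count an output equal to $\pi$ as position $k+1$, and set $J_0=0$. If $J_i=j\le k$, then no coordinate with prefix $\pi_{\le j}$ has been queried. Thus this event, and on it the output of the next run, are determined by $\mathcal F_j$. That output matches each further bit of $\pi$ with probability $1/2$, so $\E[J_{i+1}-J_i]\le2$. Hence $\Pr[J_i=k+1]\le2i/(k+1)$, and $i\ge k/4$ runs are needed.
\end{proof}

\subsection{Reference Inputs}

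Suppose that some linear predictor has mean squared error at most $\eps$ under $P$. Least squares on any $(\eps,O(1))$-label perturbation then has error $O(\eps)$ under $P$, because orthogonal projection is a contraction in $L_2(D)$. We show that this cannot be matched from poisoned data alone. The argument is a variant of the reductions in \cite{Tie23,DKR23}, and uses a subexponential form of the Continuous LWE assumption \cite{BRST21}.

\begin{assumption}\label{ass:clwe}
Let $u$ be a uniformly random unit vector in $\R^k$, common to all samples. Let $z\sim\mathcal N(0,I/(2\pi))$ and $\xi\sim\mathcal N(0,1/(2\pi k^2))$, and put $\omega=2\sqrt k\,u\cdot z+\xi\bmod1$. No algorithm running in time $2^{k^{2/3}}$ distinguishes, with constant advantage, samples $(z,\omega)$ from samples in which $\omega$ is uniform and independent of $z$.
\end{assumption}

\begin{proposition}
Fix $\eps\in(0,1/2]$, and consider distributions on $\R^T\times[-1,1]$ for which some linear predictor has mean squared error at most $\eps$. Under Assumption~\ref{ass:clwe}, no $\mathrm{poly}(T)$-time algorithm, given only an $\eps$-corrupted sample, returns with probability $2/3$ an efficiently computable predictor of mean squared error at most $1/4$.
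\end{proposition}

\begin{proof}
Let $y=\cos(2\pi\omega)$, and choose a constant $L$ with $\Pr[|u\cdot z|>L]\le\eps/20$. A Taylor polynomial of degree $\ell=O(L\sqrt k)$ approximates $\cos(4\pi\sqrt k\,t)$ within $2^{-\ell}$ for $|t|\le L$. Let $x$ list the monomials in $z$ of degree at most $\ell$, so that $T=2^{O(\sqrt k\log k)}$. Let $P$ be the law of $(x,y)$ conditioned on $|u\cdot z|\le L$. Under $P$, some linear function of $x$ has mean squared error $O(1/k^2)\le\eps$.

Take an unconditioned sample, and replace each point with $|u\cdot z|>L$ by a fresh draw from $P$. This gives an i.i.d.\ sample from $P$. By Markov's inequality, the original sample is an $\eps$-corruption of it with probability at least $19/20$.

So, with probability more than $0.6$, the supposed algorithm returns a predictor with error at most $1/4$ under $P$. After clipping to $[-1,1]$, its error on unconditioned data is at most $1/4+4\eps/20\le0.35$. If instead $\omega$ is uniform and independent of $z$, every predictor has error at least $1/2$. Testing on fresh samples distinguishes the two cases in time $\mathrm{poly}(T)\le2^{k^{2/3}}$ for large $k$, a contradiction.
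\end{proof}

\end{document}
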